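# When Do Sets of Adopters Reveal Who Influences Whom?

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

**Abstract.** Agents adopt products spontaneously and under one another's influence, and for each product we see only the unordered set of agents who adopted before a random horizon. In the model of Dahleh, Tsitsiklis, and Zoumpoulis, with finite influence rates and positive idiosyncratic rates, we characterize the graphs on which these data always determine every directed influence rate. They are exactly the graphs in which no module induces a cycle or a diamond. The characterization holds for all graphs if the horizon is recorded. If it is not, it holds among graphs with $n$ agents and maximum degree at most $n/16-1$. No genericity is assumed. We then consider large networks with bounded degrees and with rates bounded above and below. If there is no such module and no long chain of degree-two agents, a polynomial-time algorithm estimates all rates to within $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ sets, which is optimal even with time stamps. On a path, in contrast, $\Omega(n)$ sets can be needed while $O(\log n)$ sequences suffice.

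**Keywords:** Network inference, direction of influence, unordered data, identifiability, sample complexity

## 1 Introduction

A survey lists the households that own an appliance; a serological study lists the people who carry an antibody; an audit lists the machines that run a piece of malware. Each list is the outcome of a process that unfolded in time over a network, and none of them says who came first. Two agents who often appear together may well interact. It is much less clear that such lists can tell which of the two influences the other. We answer the following question: on which networks is the order of adoptions needed to learn who influences whom?

**Motivation.** Dahleh, Tsitsiklis, and Zoumpoulis (2014) proposed to measure the value of temporal data by comparing learning with sets of adopters to learning with sequences. They characterized the topologies that are learnable with sets when each edge of a given directed graph has influence zero or infinity. They also obtained sample complexity bounds for the star, and for one test on the complete graph. When rates are finite and influence may run both ways, it remained unknown which networks are determined by sets at all. Directions are the main difficulty, since they are what one would normally read from the order of events.

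**Background and related literature.** With time stamps, sample complexity guarantees are available for broad classes of networks (Netrapalli and Sanghavi, 2012; Abrahao, Chierichetti, Kleinberg, and Panconesi, 2013). Without them, Amin, Heidari, and Kearns (2014) learn trees when the seeds are observed or chosen. Hoffmann and Caramanis (2019) recover the undirected edges of a bounded-degree graph from infected sets in a single-source model, but use noisy time stamps to recover directed weights. Feng and Chen (2021) study identifiability of cascade parameters when a directed graph is given. Lalovic and Kiss (2026) show that the complementary data, times without labels, need not determine the graph. To our knowledge, no earlier work characterizes the graphs on which sets determine directed rates.

One obstruction was known in a weaker form: one-sided and two-sided circles have the same expected adoption curve (Fibich and Gibori, 2010; Fibich, Levin, and Yakir, 2019). We also borrow three ideas. Gotovos, Burkholz, Quackenbush, and Jegelka (2021) showed that many independent items act as an approximate clock; we use an exact version that needs twelve agents. Propagating a constraint along induced two-edge paths, and obtaining modules in this way, goes back to Gallai (1967); the orientation rule that arises here is that of Skrien (1982). Estimating a Markov process from moment conditions given by its generator follows Hansen and Scheinkman (1995).

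**Overview.** Our main result, Proposition 1, shows that sets can lose information about the rates only at certain groups of agents, which we call *rings*, and that every ring causes such a loss for some rates. It covers all values of the rates, including the homogeneous ones, which a generic result would leave out. When the horizon is not recorded, it requires degrees of at most $n/16-1$.

We then turn to the speed of learning, for bounded degrees and rates. If there are neither rings nor long chains of degree-two agents, temporal data are worth only a constant factor (Propositions 2 and 3). Long chains can create an exponential gap (Proposition 4). All proofs are in the Appendix.

## 2 The Model

There is a set $V$ of $n$ agents. A *network* $\theta=(a,w)$ consists of idiosyncratic rates $a_i>0$ and finite influence rates $w_{ij}\ge0$, with $w_{ii}=0$. (These are the $\lambda_i$ and $\lambda_{ij}$ of Dahleh et al.) Let $X_t$ be the set of agents who have adopted by time $t$, with $X_0=\emptyset$. When $X_t=S$, an agent $j\notin S$ adopts at rate
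$$r_j(S)=a_j+\sum_{i\in S}w_{ij}.$$
The horizon $\tau$ is an independent exponential random variable, and we choose the unit of time so that it has rate one. Different products give independent copies of the process. For each product, the learner observes one of the following:

- the *set* $X_\tau$;
- the *dated set* $(\tau,X_\tau)$;
- the *sequence*, which lists $X_\tau$ in order of adoption;
- the *times* of all adoptions before $\tau$, together with $\tau$.

The *skeleton* of $\theta$ is the undirected graph $G$ that joins $i$ and $j$ when $w_{ij}+w_{ji}>0$. The learner is given neither the skeleton nor any of the rates.

## 3 Theoretical Guarantees for Learning Directions with Sets

### 3.1 The Topologies that Are Learnable

A set $K$ of agents is a *module* of $G$ if each agent outside $K$ is adjacent either to all of $K$ or to none of it. A *diamond* is a four-cycle with one chord. A *ring* is a module that induces a diamond or a chordless cycle of length at least three.

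**Proposition 1.** *Let $\theta$ and $\tilde\theta$ be networks on the same $n$ agents, and let $G$ be the skeleton of $\theta$. Suppose that either*

*(i) they generate the same distribution of dated sets, or*

*(ii) they generate the same distribution of sets, both skeletons have maximum degree at most $\Delta$, and $n\ge16(\Delta+1)$.*

*Then they have the same skeleton, the same idiosyncratic rates, and the same value of $a_iw_{ij}+a_jw_{ji}$ for every pair. Moreover, $w_{ij}=\tilde w_{ij}$ whenever neither $i$ nor $j$ belongs to a ring of $G$. In particular, if $G$ has no ring, then $\theta=\tilde\theta$.*

*Conversely, if a graph has a ring, then it is the skeleton of a continuum of networks that all generate the same distribution of dated sets.*

**Corollary 1.** *Under (i) or (ii), $\theta=\tilde\theta$ in each of the following cases:*

*(a) $G$ is connected and triangle-free, and is not a cycle;*

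*(b) $G$ has no module other than singletons and $V$, and is not a cycle;*

*(c) the directed graph $\{(i,j):w_{ij}>0\}$ is acyclic.*

### 3.2 Discussion

In the zero/infinity model, any edge with a parallel directed path prevents learning with sets. With finite rates, triangles and longer cycles do no harm unless the rest of the graph is attached to all their members alike.

The proof starts from the fact that the forward equations are linear in the rates. The difference between two equivalent networks, suitably scaled, turns out to be a circulation. Sets of three agents force it to continue along every induced two-edge path, so it vanishes on the edges that join an agent to three mutually nonadjacent neighbors. The hard step is to show that it cannot branch into two adjacent neighbors either. This uses sets of four agents and the nonnegativity of the rates. A circulation that cannot branch runs along modules, and conservation of flow then produces a ring.

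Some size condition is needed in (ii), since two agents have four rates but only three free probabilities. We have not optimized the constant 16.

## 4 Theoretical Guarantees for the Speed of Learning

Fix $L\ge2$. Let $\mathcal N(n,L)$ be the class of networks with maximum degree at most $L$, with every $a_i\in[1/L,L]$, and with $w_{ij}+w_{ji}\in[1/L,L]$ on every edge of the skeleton. A *chain* is an induced path all of whose agents have degree two in $G$. Let $\mathcal N^*(n,L)$ be the subclass with no ring and no chain of more than $L$ agents.

### 4.1 Learning with Sets

Let $\chi_U(S)$ be the indicator that $S\cap U=\emptyset$. The generator of the process,
$$\mathcal L_\theta f(S)=\sum_{j\notin S}r_j(S)\,[f(S\cup\{j\})-f(S)],$$
is linear in $\theta$. Write $\hat{\mathbb E}$ for the average over the observed sets. Our algorithm uses two integers $M$ and $k_0$ that depend only on $L$.

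- For each pair $i,j$, fix a set $B$ of $M$ other agents. For $S\subseteq\{i,j\}$, let $\hat\pi_S$ be the fraction of products adopted by all of $S$ and by none of $B$. Declare an edge if $\hat\pi_{ij}\hat\pi_\emptyset>\big(2+\frac1{2L^2}\big)\hat\pi_i\hat\pi_j$.
- Among rate vectors $\tilde\theta$ with entries in $[0,L]$ and with influence only on declared edges, minimize
$$\max_{|U|\le k_0}\Big|\hat{\mathbb E}\big[\mathcal L_{\tilde\theta}\chi_U-\chi_U\big]+1\Big|.$$

The second step is a linear program, of polynomial size for fixed $L$.

**Proposition 2.** *There are $M,k_0,C,n_0$, depending only on $L$, with the following property. For $n\ge n_0$, $\theta\in\mathcal N^*(n,L)$, and $\varepsilon\in(0,1)$, given at least $C\varepsilon^{-2}\log n$ sets, the algorithm estimates every $a_i$ and every $w_{ij}$ to within $\varepsilon$ with probability at least $1-1/n$.*

### 4.2 Learning with Sequences and Times

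**Proposition 3.** *Fix $L$, and let $n$ be large and $\varepsilon\le1/3$. With sequences, $O(\varepsilon^{-2}\log n)$ products suffice for the same guarantee on all of $\mathcal N(n,L)$. Even with times, $\Omega(\varepsilon^{-2}\log n)$ products are necessary for it on $\mathcal N^*(n,L)$.*

### 4.3 Learning along Long Chains

**Proposition 4.** *Let $G$ contain a chain of $\ell\ge4$ agents. There are two networks with skeleton $G$ and all nonzero rates in $[1/60,1/20]$, which differ by at least $1/40$ in some influence rate, such that any test between them with both error probabilities at most $1/3$ needs $\Omega(\ell)$ dated sets. The implied constant is absolute.*

### 4.4 Discussion

Table 1 collects the results. A path has no ring, so a long path is learnable with sets. Yet it can require $\Omega(n)$ sets, against $O(\log n)$ sequences. Locally a chain looks like a ring, and a slowly varying bias in one direction is almost undetectable.

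**Table 1.** Number of products needed to estimate all rates to within $1/100$, in the worst case over the networks of each type in $\mathcal N(n,L)$, for fixed $L\ge30$ and large $n$.

| Skeleton | Sets, dated or not | Sequences or times |
|---|---|---|
| No ring, no chain longer than $L$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Has a chain of $\ell$ agents | $\Omega(\ell)$ | $O(\log n)$ |
| Has a ring | impossible | $O(\log n)$ |

The constants $k_0$, $C$, and $n_0$ in Proposition 2 come from a compactness argument and are not explicit. The dependence on $n$ and $\varepsilon$ is sharp.

## 5 Conclusion

If degrees are at most $n/16-1$, or if the horizon is recorded, the order of adoptions is needed for identification only at rings. For bounded degrees and rates, and in the absence of rings and long chains, it does not improve the order of the sample complexity either. We leave open the characterization for undated sets on denser graphs, the dependence of the constants on the degree, and the exact cost of a chain.

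## Bibliography

Abrahao, B., F. Chierichetti, R. Kleinberg, and A. Panconesi (2013), "Trace complexity of network inference." In *Proceedings of KDD*, 491–499.

Amin, K., H. Heidari, and M. Kearns (2014), "Learning from contagion (without timestamps)." In *Proceedings of ICML*, 1845–1853.

Boucheron, S., G. Lugosi, and P. Massart (2013), *Concentration Inequalities*. Oxford University Press.

Dahleh, M. A., J. N. Tsitsiklis, and S. I. Zoumpoulis (2014), "The value of temporally richer data for learning of influence networks." Working paper, MIT.

Feng, S. and W. Chen (2021), "Causal inference for influence propagation: Identifiability of the independent cascade model." arXiv:2107.04224.

Fibich, G. and R. Gibori (2010), "Aggregate diffusion dynamics in agent-based models with a spatial structure." *Operations Research*, 58, 1450–1468.

Fibich, G., T. Levin, and O. Yakir (2019), "Boundary effects in the discrete Bass model." *SIAM Journal on Applied Mathematics*, 79, 914–937.

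Gallai, T. (1967), "Transitiv orientierbare Graphen." *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 25–66.

Gotovos, A., R. Burkholz, J. Quackenbush, and S. Jegelka (2021), "Scaling up continuous-time Markov chains helps resolve underspecification." arXiv:2107.02911.

Hansen, L. P. and J. A. Scheinkman (1995), "Back to the future: Generating moment implications for continuous-time Markov processes." *Econometrica*, 63, 767–804.

Hoffmann, J. and C. Caramanis (2019), "Learning graphs from noisy epidemic cascades." arXiv:1903.02650.

Lalovic, M. and I. Z. Kiss (2026), "Non-identifiability of a contact graph from ordered infection times." arXiv:2612.22458.

Netrapalli, P. and S. Sanghavi (2012), "Finding the graph of epidemic cascades." arXiv:1202.1779.

Skrien, D. J. (1982), "A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs." *Journal of Graph Theory*, 6, 309–316.

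## Appendix

### Preliminaries

We write $S+i$ and $S-i$ for adding and removing an agent, and we omit braces around small sets. A prime denotes a time derivative. Put $a(S)=\sum_{i\in S}a_i$ and
$$u_{ij}=w_{ij}+w_{ji},\qquad o_i=\sum_jw_{ij},\qquad b_i=o_i-a_i,\qquad \beta_S=\sum_{i\in S}b_i-\sum_{i,j\in S}w_{ij},$$
$$y_i=1/a_i,\qquad \gamma_{ij}=y_i-y_j,\qquad W_{ij}=a_iw_{ij},\qquad c_{ij}=W_{ij}+W_{ji},\qquad Z_{ij}=2a_ia_j+c_{ij}.$$

The total adoption rate in state $S$ is $a(V)+\beta_S$. Hence $F_S(t)=e^{a(V)t}\,\mathbb P(X_t=S)$ satisfies $F_\emptyset=1$ and, for $S\ne\emptyset$,
$$F_S'+\beta_SF_S=\sum_{j\in S}r_j(S-j)F_{S-j},\qquad F_S(0)=0.\tag{1}$$
This recursion involves only the restrictions of $a$, $b$, and $w$ to $S$. It therefore also defines $F_S$ for finite $S$ in a countable network with finite degrees. It has the following immediate consequences.

- $F_S>0$ for $t>0$, and $F_S=O(t^{|S|})$ as $t\to0$.
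- $F_i\sim a_it$ and $F_{ij}\sim Z_{ij}t^2/2$ as $t\to0$, and $F_i$ is strictly increasing.
- $F_{S\cup U}=F_SF_U$ if $S$ and $U$ are disjoint and no edge joins them.

Consider a real perturbation $\delta$ that adds $\delta a_i$ to $a_i$ and $\delta_{ij}$ to $w_{ij}$. Write $\delta r_j$, $\delta b_i$, $\delta\beta_S$ for the resulting changes. The functions $F_S$ also solve the perturbed recursion exactly when all the residuals
$$R_S=\sum_{j\in S}\delta r_j(S-j)F_{S-j}-\delta\beta_SF_S$$
vanish. Note that $R_i=\delta a_i-\delta b_iF_i$ vanishes identically only if $\delta a_i=\delta b_i=0$. If $\delta a=\delta b=0$, then
$$\sum_j\delta_{ij}=0,\qquad R_S=\sum_{i,j\in S}\delta_{ij}(F_S+F_{S-j}).\tag{2}$$
We call $\delta$ *invisible* if $\delta a=\delta b=0$, the $\delta_{ij}$ vanish off the skeleton, and $R_S\equiv0$ for $|S|\le4$.

### Proof of Proposition 1

We first show that $\delta=\tilde\theta-\theta$ is invisible. We then locate the support of an invisible perturbation, and finally prove the converse.

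**The difference is invisible.** Under (i), $\mathbb P(X_t=S)$ agrees in the two networks for all $t$ and $S$. Taking $S=\emptyset$ shows that $a(V)$ agrees, so all residuals vanish and $\delta a=\delta b=0$. If $i,j$ are nonadjacent in $G$, then $\delta_{ij},\delta_{ji}\ge0$, and $R_{ij}=0$ forces both to be zero by (2).

Under (ii), $\mathbb P(X_\tau=\emptyset)=1/(1+a(V))$ again determines $a(V)$. Let $\langle\cdot\rangle$ denote the mean over an exponential time of rate $1+a(V)$. The numbers $\langle F_S\rangle=(1+a(V))\mathbb P(X_\tau=S)$ agree in the two networks. Averaging (1) in both networks and subtracting gives $\langle R_S\rangle=0$ for all $S$.

In particular, $\delta a_i=\delta b_i\langle F_i\rangle$. If $i,j$ are nonadjacent in both skeletons, then $\langle R_{ij}\rangle=0$ becomes
$$(\delta b_i+\delta b_j)\big(\langle F_iF_j\rangle-\langle F_i\rangle\langle F_j\rangle\big)=0.$$
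The covariance of two strictly increasing functions is positive, so $\delta b_i+\delta b_j=0$. Since $n>2(2\Delta+1)$, every agent lies in a triple that is independent in both skeletons. Thus $\delta b=0$ and $\delta a=0$. The sign argument above, applied to $\langle R_{ij}\rangle$, shows that $\delta$ vanishes off $G$.

Now let $|S|\le4$ and suppose that $R_S\not\equiv0$. The system (1), restricted to subsets of $S$, is triangular. So $R_S$ is annihilated by $\prod_{U\subseteq S}(d/dt+\beta_U)$, and by Rolle's theorem it has at most $2^{|S|}-1$ real zeros, counted with multiplicity. It vanishes to order at least $|S|-1$ at zero. It therefore changes sign at $h\le12$ positive times $t_1,\dots,t_h$.

Since $n\ge16(\Delta+1)$, we can greedily choose distinct agents $v_1,\dots,v_h$ outside $S$, adjacent neither to $S$ nor to each other. For any subset $Y$ of them, (2) gives $R_{S\cup Y}=R_S\prod_{v\in Y}F_v$. Expanding the product, we obtain
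$$\Big\langle R_S\prod_{l=1}^h\big(F_{v_l}-F_{v_l}(t_l)\big)\Big\rangle=0.$$
The function being averaged has constant sign and is not identically zero, a contradiction. So $\delta$ is invisible.

**Balanced pairs.** From here through Lemma 4, $\delta$ is any invisible perturbation of a finite or countable network with finite degrees. Put $\xi_{ij}=a_i\delta_{ij}$. The term of order $t$ in $R_{ij}=0$ gives $\xi_{ij}=-\xi_{ji}$, and (2) gives $\sum_j\xi_{ij}=0$. Thus $\xi$ is a circulation, and $c_{ij}$ is unchanged by $\delta$. This proves the first assertions of the proposition.

For $S\supseteq\{i,j\}$ define
$$T_{ij}(S)=y_i(F_S+F_{S-j})-y_j(F_S+F_{S-i}),\qquad H_{ij}=y_i(F_{ij}+F_i).$$
Then $T_{ij}(ij)=H_{ij}-H_{ji}$, and invisibility reads
$$\sum_{\{i,j\}\subseteq S}\xi_{ij}T_{ij}(S)=0\qquad(|S|\le4).\tag{3}$$
Call an edge *active* if $\xi_{ij}\ne0$, and call a pair *balanced* if $H_{ij}=H_{ji}$. By (3), active edges are balanced. We use the transform $\hat f(s)=s\int_0^\infty e^{-st}f(t)\,dt$, regarded as a rational function of $s$.

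**Lemma 1.** *Let $\mu_{ij}=a_io_i-a_ia_j-c_{ij}$. If $\{i,j\}$ is balanced, then $a_io_i=a_jo_j$ and $\gamma_{ij}\mu_{ij}=0$. For any pair with $a_io_i=a_jo_j$,*
$$\hat H_{ij}(s)=\frac{(s+o_i+o_j)(s+\beta_{ij}-y_i\mu_{ij})}{(s+b_i)(s+b_j)(s+\beta_{ij})}.\tag{4}$$
*This function vanishes at $-o_i-o_j$. For a balanced pair it has no other zero.*

*Proof.* By (1), $\hat F_i=a_i/(s+b_i)$ and $\hat F_{ij}=N(s)/[(s+b_i)(s+b_j)(s+\beta_{ij})]$, where
$$N(s)=a_i(a_j+w_{ij})(s+b_j)+a_j(a_i+w_{ji})(s+b_i).$$
Balance means that $\gamma_{ij}N(s)=(b_i-b_j)(s+\beta_{ij})$. If $a_i=a_j$, this gives $o_i=o_j$. Otherwise, comparing leading coefficients gives $\gamma_{ij}Z_{ij}=b_i-b_j$, and so $N(s)=Z_{ij}(s+\beta_{ij})$. The first of these equalities says that
$$\omega:=a_j+o_i-y_iZ_{ij}=a_i+o_j-y_jZ_{ij}.$$
At $s=-o_i-o_j$, substitution gives $N(s)=Z_{ij}(s+\beta_{ij})-\omega Z_{ij}$. Hence $\omega=0$, that is, $a_io_i=a_jo_j=a_ia_j+c_{ij}$.

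For (4), the numerator of $\hat H_{ij}$ is the monic quadratic $y_iN(s)+(s+b_j)(s+\beta_{ij})$. When $a_io_i=a_jo_j$, its two terms at $-o_i-o_j$ equal $\mp(a_j+o_i)(a_i+a_j+u_{ij})$, so it vanishes there. Its linear coefficient is $y_iZ_{ij}+b_j+\beta_{ij}=o_i+o_j+\beta_{ij}-y_i\mu_{ij}$. This proves (4).

The three factors of the denominator are negative at $-o_i-o_j$. For a balanced pair, the second factor of the numerator equals $s+\beta_{ij}$ if $\mu_{ij}=0$, and $s+b_i$ if $a_i=a_j$. In both cases it cancels. □

For a balanced pair, put $\nu_{ij}=y_i\mu_{ij}=y_j\mu_{ij}$. Thus $\nu_{ij}=0$ if $a_i\ne a_j$, and $\nu_{ij}=b_i-u_{ij}$ if $a_i=a_j$. With $\varphi_i=o_i+a_i$, direct substitution gives
$$\gamma_{ij}c_{ij}=\varphi_i-\varphi_j,\qquad \gamma_{ij}(a_j+w_{ij})+y_i(b_j-u_{ij})=y_i\nu_{ij}.\tag{5}$$

**Lemma 2.** *Let $\{i,j\}$ be balanced and disjoint from $U$, and let $S=U+i+j$. Then*
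$$T_{ij}(S)'+(\beta_S-\nu_{ij})T_{ij}(S)=\sum_{m\in U}\big[r_m(S-m)T_{ij}(S-m)+Q_{ijm}-Q_{jim}\big],$$
*where $Q_{ijm}=y_jw_{im}(F_{U+j}+F_{U+j-m})+y_iw_{mi}(F_{U+j}+F_U)$.*

*Proof.* For functions $\Phi_U$ indexed by $U$, put $\nabla\Phi_U=\Phi_U'+\beta_S\Phi_U-\sum_{m\in U}r_m(S-m)\Phi_{U-m}$. By (1),
$$\nabla F_{U+i+j}=r_j(U+i)F_{U+i}+r_i(U+j)F_{U+j},$$
$$\nabla F_{U+i}=\Big(b_j-u_{ij}-\sum_{m\in U}u_{mj}\Big)F_{U+i}+r_i(U)F_U-\sum_{m\in U}w_{jm}F_{U+i-m},$$
and symmetrically for $F_{U+j}$. Apply these formulas to $T_{ij}(S)=\gamma_{ij}F_{U+i+j}+y_iF_{U+i}-y_jF_{U+j}$. The terms that contain a rate to or from $m$ add up to $Q_{ijm}-Q_{jim}$. By (5), the other terms add up to $\nu_{ij}(y_iF_{U+i}-y_jF_{U+j})$. This equals $\nu_{ij}T_{ij}(S)$, because $\gamma_{ij}\nu_{ij}=0$. □

We record two identities that follow from the definition of $T$, for $S\supseteq\{i,j,k\}$:
$$\begin{aligned}y_kT_{ij}(S)+y_iT_{jk}(S)+y_jT_{ki}(S)&=0,\\ T_{ij}(S)+T_{jk}(S)+T_{ki}(S)&=-T_{ij}(S-k)-T_{jk}(S-i)-T_{ki}(S-j).\end{aligned}\tag{6}$$
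If $ij$ and $jk$ are balanced, they imply
$$\gamma_{kj}T_{ij}(ijk)+\gamma_{ij}T_{jk}(ijk)=-y_j(H_{ik}-H_{ki}).\tag{7}$$

**The circulation cannot branch.** Let $i,j,x$ be an induced path with middle agent $j$. As $t\to0$, we have $T_{ij}(ijx)\sim-y_jc_{jx}t^2/2$ and $T_{jx}(ijx)\sim y_jc_{ij}t^2/2$. So (3) gives
$$\xi_{ij}/c_{ij}=\xi_{jx}/c_{jx}.\tag{8}$$

**Lemma 3.** *Let $i,j,k$ form a triangle, and let a fourth agent $x$ be adjacent to $j$ but to neither $i$ nor $k$. Then $jx$ is not active.*

*Proof.* Suppose that it is. By (8), we may scale $\delta$ so that $\xi_{ij}=c_{ij}$, $\xi_{kj}=c_{kj}$, and $\xi_{jx}=c_{jx}$. These three edges are balanced, so $a_vo_v$ has a common value $\kappa>0$ on the four agents. Below, $m$ ranges over $\{i,k\}$ and $S=\{i,j,k,x\}$.

*Step 1: the triangle.* We claim that $D:=\gamma_{ij}\xi_{ij}+\gamma_{jk}\xi_{jk}+\gamma_{ki}\xi_{ki}$ is zero, and that $ik$ is balanced.

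Equations (3) and (6) for the triangle form a linear system in $T_{ij}(ijk)$, $T_{jk}(ijk)$, $T_{ki}(ijk)$, with determinant $\pm D$. If $D\ne0$, each unknown is a constant multiple of $H_{ik}-H_{ki}$. Lemma 2 and the balance of $jk$ give
$$(s+\beta_{ijk}-\nu_{ij})\,\hat T_{ij}(ijk)=y_ic_{ik}\hat H_{jk}-y_j\big(W_{jk}\hat H_{ik}+W_{kj}\hat H_{ki}\big).$$
By Lemma 1, $\hat H_{ik}$ and $\hat H_{ki}$ vanish at $-o_i-o_k$, and hence so does $\hat H_{jk}$. Its only zero is $-o_j-o_k$, so $o_j=o_i$. Symmetrically, $o_j=o_k$. But then $a_i=a_j=a_k$ and $D=0$, a contradiction.

If $ik$ is active, it is balanced. If it is not, (3) gives $c_{ij}T_{ij}(ijk)=c_{kj}T_{jk}(ijk)$. The left side of (7) is then $D\,T_{ij}(ijk)/c_{kj}=0$, so $ik$ is again balanced.

*Step 2: the two paths and the whole set.* Define
$$f_m=\frac{W_{mj}}{c_{mj}},\qquad f_x=\frac{W_{jx}}{c_{jx}},\qquad p_m=y_mc_{mj},\qquad p=p_i+p_k,\qquad \bar f=\frac{p_if_i+p_kf_k}{p}.$$
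All the $f$'s lie in $[0,1]$. By (3) for the path $m,j,x$, there is a function $\psi_m\sim t^2/2$ such that
$$T_{jx}(mjx)=y_jc_{mj}\psi_m,\qquad T_{mj}(mjx)=-y_jc_{jx}\psi_m.$$
Equations (7) and (5) give
$$H_{mx}-H_{xm}=-(\varphi_m-\varphi_x)\psi_m.\tag{9}$$
Lemma 2 for the pair $jx$ gives
$$\psi_m'+(\beta_{mjx}-\nu_{jx})\psi_m=f_mH_{mx}+(1-f_m)H_{xm}.\tag{10}$$
For the pair $jm$, it gives the same equation with $\nu_{mj},f_x$ in place of $\nu_{jx},f_m$. Subtracting the two and using (9),
$$\nu_{mj}-\nu_{jx}=(f_x-f_m)(\varphi_m-\varphi_x).\tag{11}$$

Put $\Psi=T_{jx}(S)/p$, $A=y_j(1+F_x)F_{ik}$, and $B=y_jy_xa_ia_kF_xH_{ik}$. Lemma 2 with $U=\{i,k\}$, together with the balance of $ik$, gives
$$\Psi'+(\beta_S-\nu_{jx})\Psi=\frac{y_j}{p}\big[r_i(kj)c_{kj}\psi_k+r_k(ij)c_{ij}\psi_i\big]+\bar fA+(1-\bar f)B.\tag{12}$$
By (10), $\psi_m>0$ for $t>0$. By (12), $\Psi>0$ for $t>0$ as well. Also $\Psi=O(t^3)$.

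*Step 3: the case $a_i=a_j=a_k$.* Write $a,b$ for the common values on the triangle. For any set $U$ containing the triangle, its three edges contribute
$$p\,(F_{U-j}-\eta_iF_{U-k}-\eta_kF_{U-i})$$
to (3), where $\eta_i=(c_{kj}-\xi_{ik})/(ap)$ and $\eta_k=1-\eta_i$. In particular, $F_{ik}=\eta_iF_{ij}+\eta_kF_{kj}$.

A pair of the triangle with total influence $u$ has $\hat F=a(2a+u)/[(s+b)(s+2b-u)]$. These functions are linearly independent for distinct $u$. Hence $u_{mj}=u_{ik}$ and $F_{mj}=F_{ik}$ whenever $\eta_m\ne0$.

Let $\Gamma_m=F_{mjx}-F_{mj}F_x$. Equation (3) for $S$ now says that $c_{jx}\Psi=\eta_i\Gamma_i+\eta_k\Gamma_k$. From (1),
$$\Gamma_m'+\beta_{mjx}\Gamma_m=r_m(j)(F_{jx}-F_jF_x)+w_{jx}(1+F_x)F_{mj}+w_{xj}F_x(F_{mj}+F_m).$$
The formula for $T_{mj}(mjx)$ shows that $F_{jx}-F_jF_x=c_{jx}\psi_m$, so $\psi_i=\psi_k=:\psi$. Write $\simeq$ for equality up to adding a constant multiple of $\psi$. With $\beta_*=2b+b_x-u_{ik}-u_{jx}$, we obtain
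$$\Psi'+\beta_*\Psi\simeq f_xA+(1-f_x)B.$$

For $\eta_m\ne0$ we also have $\gamma_{jx}\Gamma_m+A-B=T_{jx}(mjx)\simeq0$. By (5), this gives $A-B\simeq-(\varphi_j-\varphi_x)\Psi$. Subtracting the last display from (12) therefore yields
$$\big[\beta_S-\beta_*-\nu_{jx}-(f_x-\bar f)(\varphi_j-\varphi_x)\big]\Psi\simeq0.$$
Since $\psi\sim t^2/2$, while $\Psi$ is positive and $O(t^3)$, the bracket is zero.

On the other hand, $\beta_S-\beta_*=b-u_{ij}-u_{kj}$. Averaging (11) with weights $p_m/p$ gives $\nu_{jx}+(f_x-\bar f)(\varphi_j-\varphi_x)=b-\bar u$, where $\bar u$ is a convex combination of $u_{ij}$ and $u_{kj}$. The bracket thus equals $\bar u-u_{ij}-u_{kj}<0$, a contradiction.

*Step 4: the remaining case.* If $a_i=a_k$, then $0=D=\gamma_{ij}(c_{ij}+c_{kj})$, and we are in Step 3. By symmetry we may therefore assume that $\gamma:=\gamma_{ik}>0$. Then $\mu_{ik}=0$, so
$$c_{ik}=\kappa-a_ia_k,\qquad b_i-b_k=\gamma Z_{ik},\qquad b_i+b_k=(y_i+y_k)c_{ik}>\gamma c_{ik}.\tag{13}$$

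Since $D=0$, we can write $(\xi_{jk},\xi_{ki},\xi_{ij})=\alpha(1,1,1)+\alpha_1(y_i,y_j,y_k)$. The first and third coordinates give $\alpha=p/\gamma$. Also $T_{ki}(ikx)=F_xT_{ki}(ik)=0$. By (6), the triangle contributes $\alpha y_jc_{jx}(\psi_i-\psi_k)$ to equation (3) for $S$. That equation therefore becomes
$$\gamma\Psi=y_j(\psi_k-\psi_i).$$

The balance of $ik$ gives $\gamma F_{ik}=y_kF_k-y_iF_i$ and $\gamma H_{ik}=y_iy_k(F_k-F_i)$. Hence $\gamma A=y_j(H_{kx}-H_{ix})$ and $\gamma B=y_j(H_{xk}-H_{xi})$. Substitute these expressions into (12), and use (10) and then (9). The result is $M_k\psi_k=M_i\psi_i$, where
$$M_k=b_i-u_{ik}-u_{ij}-\frac{\gamma\,r_i(kj)\,c_{kj}}{p}-(f_k-\bar f)(\varphi_k-\varphi_x),$$
and $M_i$ is obtained by exchanging $i$ and $k$, which changes the sign of $\gamma$. The terms of order $t^2$ give $M_i=M_k$. Since $\Psi>0$, we have $\psi_i\ne\psi_k$, and so $M_i=M_k=0$.

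Put $d=f_k-f_i$, $\bar p=y_j(c_{ij}+c_{kj})$, and $J_m=f_mp+(1-f_m)\bar p>0$. By (5), $b_i-u_{ik}=\gamma(a_ia_k+W_{ki})$. We also have $w_{ij}=f_ip_i$, $w_{ji}=y_j(1-f_i)a_ip_i$, $c_{kj}=a_kp_k$, and $f_k-\bar f=dp_i/p$. With these substitutions, the equation $pM_k/p_i=0$ and its mirror image become
$$\gamma(a_ia_k+W_{ki})=d(\varphi_k-\varphi_x)+J_i,\tag{14}$$
$$\gamma(a_ia_k+W_{ik})=d(\varphi_i-\varphi_x)-J_k.\tag{15}$$
By (5), $J_k-J_i=d(p-\bar p)=d(\varphi_i+\varphi_k-2\varphi_j)$. Adding (14) and (15) gives
$$d(\varphi_j-\varphi_x)=\gamma Z_{ik}/2=(b_i-b_k)/2>0.\tag{16}$$
Thus $d\ne0$ and $a_j\ne a_x$, so $\nu_{jx}=0$. By (15), $d(\varphi_i-\varphi_x)>0$. There are three possibilities.

- *$a_j\notin\{a_i,a_k\}$.* Then $\nu_{ij}=\nu_{kj}=0$, and (11) gives first $f_x=f_i$ and then $\varphi_x=\varphi_k$. So $\varphi_i-\varphi_x=\gamma c_{ik}$, and (15) gives $d\gamma c_{ik}>J_k$ and $d>0$. By (16), $\varphi_j>\varphi_k$, so $a_j<a_k$ by (5). Hence $c_{ij}=\kappa-a_ia_j>c_{ik}$. But then $J_k\ge f_kp\ge d\,y_ic_{ij}>d\gamma c_{ik}$, a contradiction.

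- *$a_j=a_k$.* Then $\nu_{ij}=0$, so $f_x=f_i$. By (11) and (16), $b_k-u_{kj}=-(b_i-b_k)/2$, that is, $u_{kj}=(b_i+b_k)/2$. Both $p$ and $\bar p$ are at least $u_{kj}$, so $J_i>\gamma c_{ik}/2$ by (13). But (14) and (16) give $J_i=\gamma(W_{ki}-c_{ik}/2)\le\gamma c_{ik}/2$, a contradiction.

- *$a_j=a_i$.* Then $c_{kj}=c_{ik}$, and (11) gives $(f_x-f_k)(\varphi_k-\varphi_x)=0$. By (11) and (16),
$$b_i-u_{ij}=\frac{b_i-b_k}{2}+(f_x-f_k)(\varphi_i-\varphi_k)\le\frac{b_i-b_k}{2}+(1-f_k)\gamma c_{ik}.$$
Hence $J_k\ge u_{ij}+(1-f_k)y_ic_{ik}\ge(b_i+b_k)/2>\gamma c_{ik}/2$. But (15) and (16) give $J_k=\gamma(c_{ik}/2-W_{ik})\le\gamma c_{ik}/2$, a contradiction. □

**Lemma 4.** *Every active edge has an endpoint in a ring, or lies in a connected component that is a two-way infinite path.*

*Proof.* We first show the following.

$(\star)$ If $i,j,x$ is an induced path with active edges, then every other neighbor $z$ of $j$ is adjacent to both $i$ and $x$.

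If $z$ were adjacent to exactly one of them, Lemma 3 would fail. If it were adjacent to neither, (8) would give $\xi_{jz}/c_{jz}=\xi_{ij}/c_{ij}=\xi_{jx}/c_{jx}=\xi_{zj}/c_{jz}$, and all these ratios would be zero.

By $(\star)$, an active edge $ij$ has at most one continuation to an induced path $i,j,x$. By (8), the new edge is active. Continuing as far as possible in both directions gives a walk $\dots,v_l,v_{l+1},\dots$, whose set of agents we call the *track* of the edge.

A track is a module. Indeed, an outside agent adjacent to $v_l$ is also adjacent to whichever of $v_{l-1},v_{l+1}$ exist. This follows from $(\star)$ at an interior position, and from the absence of a continuation at an end.

A track induces a path or a cycle. To see this, suppose that $v_l$ and $v_m$ are equal or adjacent, with $m-l\ge2$ as small as possible. Then $m-l\ge3$. The two agents are distinct, since otherwise $v_l$ would be adjacent to $v_{m-1}$. So $v_l,\dots,v_m$ is a chordless cycle of length at least four, and by uniqueness of continuations the walk stays on it.

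A track that induces a cycle is a ring. An infinite track has no outside neighbors, because degrees are finite, so it is a whole component. It remains to treat a track $K$ that is a path $v_1,v_2,\dots$ with an end $v_1$. Since $\xi$ is a circulation, there is another active edge $v_1z$. Here $z\notin K$, so $z$ is adjacent to all of $K$. Let $\tilde K$ be the track of $v_1z$. It is finite, since its component contains a triangle. We use the fact that the union of two intersecting modules is a module.

Suppose that $|K|\ge3$. Then $v_1,z,v_3$ is an induced path with active edges. A fourth agent $v_4$ would be adjacent to $z$ but not to $v_1$, contrary to $(\star)$. So every track with an end has at most three agents. If $\tilde K$ induces a cycle, then $v_1$ and $v_3$ lie in a ring, which covers both edges of $K$. Otherwise $\tilde K=\{v_1,z,v_3\}$, and $K\cup\tilde K$ is a module that induces a diamond.

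Suppose that $|K|=2$. If $\tilde K$ induces a cycle, then $v_1$ lies in a ring. Otherwise $\tilde K$ is a path on two or three agents. It does not contain $v_2$, which is therefore adjacent to all of it. So $K\cup\tilde K$ is a module that induces a triangle or a diamond. □

Lemma 4 completes the proof of the direct part of the proposition.

**The converse.** Let $K$ be a ring. Set every $a_i=1$, and give every edge rate 1 in both directions, with one exception. If $K$ is a diamond with cycle $1,2,3,4$ and chord $13$, give rate 2 to every directed edge inside $K$ that ends at agent 1 or agent 3. In either case, $b$ is constant on $K$.

Let $\delta_{ij}=1$ on the clockwise edges of the cycle that spans $K$, and $\delta_{ij}=-1$ on the counterclockwise edges. All other entries of $\delta$ are zero. If $S\supseteq K$, then $R_S=0$ by (2). Otherwise, (2) gives
$$R_S=\sum_I\big(F_{S-\mathrm{last}(I)}-F_{S-\mathrm{first}(I)}\big),$$
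where $I$ ranges over the maximal arcs of the cycle contained in $S$. Reflecting $I$, while fixing the rest of $S$, maps $S-\mathrm{last}(I)$ onto $S-\mathrm{first}(I)$ and preserves $a$, $b$, and $w$ on these sets. So each summand vanishes. Hence the networks $\theta+z\delta$, for $|z|\le1$, have the same skeleton and the same distribution of dated sets. □

### Proof of Corollary 1

In (a), a ring must be a chordless cycle. It is not all of $G$, so it has an outside neighbor, which creates a triangle. In (b), a ring would be all of $G$, but a diamond has a module of size two. So there is no ring in either case.

In (c), a nonzero circulation $\xi$ is negative along some directed cycle. Since $\tilde w\ge0$, the rates $w_{ij}$ would be positive along that cycle. □

### Proof of Proposition 2

Constants depend only on $L$. We construct the process from independent exponential delays: one of rate $a_j$ for each agent $j$, and one of rate $w_{ij}$ for each directed edge into $j$. We call these the *delays of $j$*. The adoption time of $j$ is the minimum, over directed paths ending at $j$, of the idiosyncratic delay of the first agent plus the delays along the path.

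An agent all of whose delays exceed $t$ has not adopted by time $t$. So any $k$ given agents have all adopted with probability $O(t^k)$, and none of them has adopted with probability at least $e^{-k(L+L^2)t}$. Moreover, the probability that some path of $h$ edges ending at $j$ has total delay at most $t$ is at most $(L^2t)^h/h!$. Hence, at a fixed time, the states of bounded sets of agents become independent as their mutual distances grow, uniformly over $\mathcal N(n,L)$.

**The skeleton.** Let $\pi_S=\mathbb E\hat\pi_S$, and put $Z_\emptyset=1$ and $Z_i=a_i$. Let $Y_t$ be the process with $B$ deleted, and let $w(U,B)$ be the total influence rate from $U$ to $B$. Then
$$\mathbb P(S\subseteq X_t,\ X_t\cap B=\emptyset)=e^{-a(B)t}\,\mathbb E\Big[\mathbf 1\{S\subseteq Y_t\}\,e^{-\int_0^tw(Y_s,B)\,ds}\Big].$$
We have $\mathbb P(S\subseteq Y_t)=Z_St^{|S|}/|S|!+O(t^{|S|+1})$. The exponential factor changes the expectation by at most
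$$t\sum_vw(v,B)\,\mathbb P(S\cup\{v\}\subseteq Y_t)=O\big(t^{|S|+1}+Mt^{|S|+2}\big).$$
Integrating over $\tau$ and using $a(B)\ge M/L$ gives $(1+a(B))^{|S|+1}\pi_S=Z_S+O(1/M)$. Therefore
$$\frac{\pi_{ij}\pi_\emptyset}{\pi_i\pi_j}=2+\frac{c_{ij}}{a_ia_j}+O(1/M).$$
The middle term is zero on a non-edge and at least $L^{-2}$ on an edge. Fix $M$ large enough. The $\pi_S$ are then bounded below, and Hoeffding's inequality shows that $O(\log n)$ sets recover the skeleton with probability at least $1-1/(2n)$. This step is valid on all of $\mathcal N(n,L)$.

**Stability.** Write $\mathcal L_\delta=\mathcal L_{\theta+\delta}-\mathcal L_\theta$, which is defined for any real $\delta$.

**Lemma 5.** *There is $k_0$ such that, for $n\ge k_0$, $\theta\in\mathcal N^*(n,L)$, and every real perturbation $\delta$ whose influence entries vanish off the skeleton,*
$$\|\delta\|_\infty\le k_0\max_{|U|\le k_0}\big|\mathbb E_\theta\,\mathcal L_\delta\chi_U(X_\tau)\big|.$$

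*Proof.* Suppose not. By linearity, for each $N$ there are a network with at least $N$ agents and a perturbation with $\|\delta\|_\infty=1$ such that
$$|\mathbb E\,\mathcal L_\delta\chi_U(X_\tau)|\le1/N\qquad(|U|\le N).\tag{17}$$
Root this network at an agent involved in a coordinate of $\delta$ of absolute value one. Along a subsequence, the ball of each radius around the root stabilizes as a graph, and its rates and perturbations converge. The limit is a finite or countable network with a nonzero perturbation. Edges persist in the limit because $u_{ij}\ge1/L$. Rings and chains are determined by finite balls, so the limit has no ring and is not a two-way infinite path.

For an agent $v$ of the $N$th network, consider the functions $t\mapsto\mathbb E\chi_v(X_t)$ and $t\mapsto\mathbb E\mathcal L_\delta\chi_v(X_t)$. They are uniformly bounded and uniformly Lipschitz, so these pairs lie in a compact set for locally uniform convergence. Degrees are bounded and $n\to\infty$. By the pigeonhole principle, along a further subsequence we can choose a growing number of agents $v_1,v_2,\dots$ with two properties:

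- their distances from one another and from the root tend to infinity;
- their pairs of functions all converge to the same limit $(q,d)$.

The function $q$ is continuous and positive. It is strictly decreasing, since $q(t+s)\le e^{-s/L}q(t)$. By the Weierstrass theorem, polynomials in $q$ are dense in $L^2(e^{-t}dt)$.

Let $g$ be a function of the states of finitely many agents of the limit network. By a diagonal argument, we may assume that $\mathbb Eg(X_t)\to\bar g(t)$ and $\mathbb E\mathcal L_\delta g(X_t)\to h_g(t)$ for all such $g$, with continuous limits. For fixed $k$, the function $g\prod_{l\le k}\chi_{v_l}$ is a fixed linear combination of boundedly many functions $\chi_U$, so (17) applies to it. Its factors depend on disjoint sets of agents, so $\mathcal L_\delta$ obeys the product rule on it. Asymptotic independence and dominated convergence give
$$\int_0^\infty e^{-t}\big[q^kh_g+kq^{k-1}d\,\bar g\big]dt=0\qquad(k\ge0).$$
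Taking $g=1$ shows that $d=0$. It follows that $h_g=0$ for every $g$.

Now let $S$ be finite, let $U$ consist of $S$ and its neighbors, and let $g(X)=\mathbf 1\{X\cap U=S\}$. In each finite network, for $I\subseteq S$ and $Y\cap U=\emptyset$, we have
$$\mathbb P(X_t=I\cup Y)=F_I(t)\,\mathbb P(X_t=Y),\qquad \sum_{j\in U\setminus S}\delta r_j(S\cup Y)=\delta\beta_S+\sum_{j\in U}\delta r_j(Y).$$
Summing over $Y$ yields
$$\mathbb E\mathcal L_\delta g(X_t)=R_S(t)\,\mathbb E\chi_U(X_t)+F_S(t)\,\mathbb E\mathcal L_\delta\chi_U(X_t).$$
The left side and the last term tend to zero, while $\mathbb E\chi_U(X_t)$ stays bounded below. So every residual vanishes in the limit network, and the limit perturbation is invisible. By Lemma 4 it is zero, a contradiction. □

**The linear program.** Integration by parts gives $\mathbb E[\mathcal L_\theta\chi_U-\chi_U](X_\tau)+1=0$. By Hoeffding's inequality, $O(\eta^{-2}\log n)$ sets estimate every $\mathbb E\chi_U(X_\tau)$ with $|U|\le k_0+1$ to within $\eta$, with probability at least $1-1/(2n)$.

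Suppose that this holds and that the skeleton is correct. Each expression in the linear program is a combination of boundedly many of these frequencies, with bounded coefficients. It is therefore within $O(\eta)$ of its mean, uniformly over feasible $\tilde\theta$. The true network has objective value $O(\eta)$, and hence so does the minimizer $\hat\theta$. Thus $|\mathbb E\,\mathcal L_{\hat\theta-\theta}\chi_U(X_\tau)|=O(\eta)$ for $|U|\le k_0$, and Lemma 5 gives $\|\hat\theta-\theta\|_\infty=O(\eta)$. Take $\eta$ to be a small constant multiple of $\varepsilon$. □

### Proof of Proposition 3

Recover the skeleton as above. Let $U$ consist of $j$ and its neighbors, and let $S$ be empty or a single neighbor of $j$. The probability that $j$ adopts before $\tau$, at a moment when the neighbors who have adopted are exactly $S$, is
$$r_j(S)\int_0^\infty e^{-t}\,\mathbb P(X_t\cap U=S)\,dt=r_j(S)\,\mathbb P(X_\tau\cap U=S).$$
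Both events can be read from the sequence, and the last probability is bounded below in terms of $L$. So $r_j(S)$ is estimated by a ratio of two frequencies, and Hoeffding's inequality gives the upper bound.

For the lower bound, take $\lfloor n/2\rfloor$ disjoint edges, with every $a_i=1$ and with influence $1/2$ in both directions. Form one alternative for each edge by raising one of its rates by $3\varepsilon$. All of these networks lie in $\mathcal N^*(n,L)$, and an estimate to within $\varepsilon$ identifies the alternative.

The Kullback–Leibler divergence of an alternative from the base network, for one product observed with times, is the expected integral up to $\tau$ of $\tilde r\log(\tilde r/r)-\tilde r+r$. Here $r$ and $\tilde r$ are the two adoption intensities of the affected agent, and the integrand is zero once that agent has adopted. Since $r\ge1$, the integrand is at most $9\varepsilon^2$. Fano's inequality then requires $\Omega(\varepsilon^{-2}\log n)$ products. □

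### Proof of Proposition 4

Let the chain be $v_1,\dots,v_\ell$, and put $\eta_m=\min(m,\ell-m)/\ell$. Start with all idiosyncratic rates equal to one, and with rate one in both directions on every edge. For $z\in[-1,1]$ and $1\le m<\ell$, change the rate from $v_m$ to $v_{m+1}$ to $1+z\eta_m$, and the reverse rate to $1-z\eta_m$. We call $z\eta_m$ the *drift* of this edge. Then $b_{v_m}=1+z(\eta_m-\eta_{m-1})$, and all other $b_i$ and all $u_{ij}$ are independent of $z$.

We bound the Fisher information of $X_t$ about $z$. Below, $C$ denotes absolute constants. Since $a(V)$ is fixed, the score is $\sum_I\partial_z\log F_I(t)$, where $I$ ranges over the connected components of $X_t$. By (1), $F_I(t)$ is an integral, over the orders and times of adoption within $I$, of a product of $|I|$ adoption rates times $\exp(-\int_0^t\beta_{I(s)}\,ds)$. Here $I(s)$ is the part of $I$ that has adopted by time $s$.

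Suppose that $I$ lies within the chain. Regard $\log F_I$ as a function of the drifts inside $I$ and of the values $b_i$, $i\in I$. By the integral representation, its first and second derivatives, along directions of sup norm one, are at most $C|I|(1+t)$ and $C|I|^2(1+t)^2$ in absolute value.

If every $b_i=1$ and the drift is constant, then $F_I$ does not depend on that constant. This follows from the reflection argument in the converse of Proposition 1. Our parameter point is within $C|I|/\ell$ of such a point, and its derivative in $z$ is within $C|I|/\ell$ of a constant change of drift. Therefore
$$|\partial_z\log F_I|\le C|I|^3(1+t)^2/\ell.$$

The other components meet the chain only in arcs that contain $v_1$ or $v_\ell$. If these arcs have $h$ agents in all, then $\eta_m\le h/\ell$ on their edges. Together, these components contribute at most $Ch^2(1+t)/\ell$ to the score.

Use the delays from the proof of Proposition 2, and call an agent of the chain *blocked* if all its delays exceed $t$. These events are independent, and each has probability at least $e^{-4t}$. Let $B_m$ be the length of the longest arc containing $v_m$ in which no agent other than $v_m$ is blocked. Then $\mathbb EB_m^6\le Ce^{24t}$.

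Divide the delays into $\ell+1$ independent groups: one for each agent of the chain, and one for all the rest. Resampling the group of $v_m$ can change the states on the chain only within the arcs that define $B_m$, $B_1$, and $B_\ell$. It therefore changes the score by at most
$$C(1+t)^2(B_m+B_1+B_\ell)^3/\ell.$$
The same bound holds for the last group, without $B_m$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling each variable (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). So the Fisher information of $X_t$ is at most $C(1+t)^4e^{24t}/\ell$.

Now divide all rates by 30. The Fisher information of a dated set becomes at most
$$\frac C\ell\int_0^\infty e^{-t}(1+t/30)^4e^{24t/30}\,dt=O(1/\ell),$$
uniformly in $z$. The squared Hellinger distance between the distributions for $z=-1$ and $z=1$ is therefore $O(1/\ell)$. It is subadditive over independent products, so a test needs $\Omega(\ell)$ of them. Finally, the rates on the middle edge differ by $2\eta_{\lfloor\ell/2\rfloor}/30\ge1/40$. □
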